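# How Far Score Combination Can Take Membership Inference on Updated Least-Squares Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference (MI) attacks on updated models combine the scores that successive models give to a target point, usually two at a time. We determine how far any such combination can go for least-squares regression with sub-Gaussian features and Gaussian label noise. We assume a very large initial training set and one gradient step per update. The update size $n$ must be polynomially larger than both the number of updates $k$ and the step size times the squared feature norm.

For every feature covariance we define one number per time scale. Up to constant factors, the largest $n$ that can be attacked is a **sum** of these numbers when the target's arrival time is known, and their **largest suffix average** when it is not. Under a stronger bound on $k$, the threshold for finding the arrival time is their **smallest prefix average**. The lower bounds cover every attack that queries the models only at the target, and explicit loss-based attacks match them. The thresholds are the same whether updates train on the new data or on all data.

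For training on new data, the Delta attack of Jagielski et al. is always within a factor $O(k\log 2k)$ of the best update size. For sign features with an isotropic or summable power-law spectrum, it is within a constant. We construct a spiked spectrum on which it loses a factor of nearly $k$.

## 1 Introduction

Deployed models are updated as data arrives, and each release gives an observer another view of the training set. Jagielski, Wu, Oprea, Ullman and Geambasu [1] turned these views into MI attacks. They score a target on each model and combine the scores by a difference or a ratio. Their Back-Front attack compares the first and last models, and their Delta attack compares adjacent ones. Neither wins in all of their experiments, and they give no bound on what a better combination of real-valued scores could achieve.

There is a reason to expect adjacent pairs to suffice. Michel, Basu and Kaufmann [2] prove an *isolation property* for running means: the optimal attack needs only the releases just before and after the target arrives. A score, however, shows only one direction of a model, and this changes the answer.

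**Example 1.** Suppose that the features have one strong direction and many weak ones. Every update refits the strong direction, which adds fresh noise to the prediction on the target. The weak directions move slowly, so they retain the target's contribution. After rescaling, the prediction of model $t$ is approximately
$$X_t=N_t+\mu\cdot\mathbf 1\{\text{the target has arrived by time }t\},$$
with independent standard Gaussians $N_t$. If $\mu=k^{-1/4}$, every pair of models is nearly useless, yet the average of all $k$ predictions reveals membership.

This paper determines when such gains occur and how large they can be. All results concern least squares in the regime of Section 3, and attackers who see only predictions on the target.

1. We find the largest vulnerable update size for every covariance, up to constant factors, for three attack goals (Theorem 1). The lower bound for finding the arrival time needs a stronger restriction on $k$.

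2. For training on new data, $j$ later models give at most $\sqrt j$ times the signal-to-noise ratio of a single update. The constant is exact (Theorems 2 and 4).

3. For the same training strategy, we give spectra on which Delta cannot be improved, and one on which averaging is nearly perfect while Delta and Back-Front are near chance (Corollary 3 and Theorem 4).

4. At equal step sizes, training on all data has the same thresholds as training on new data, although it can look much safer to a two-model attack (Proposition 5).

Overall, the feature spectrum decides whether a pairwise attack measures the risk from released scores or misses most of it.

## 2 Related Work

MI began with attacks on released means [4]. LiRA [5] is a standard attack on a single model. Tan et al. [6] and Dorseuil et al. [7] analyze MI on a single linear regression model.

**Membership Inference with Model Updates.** We take the experiment, training strategies and baseline attacks from [1]. The closest theory is [2], which derives optimal attacks on running means and, under a Gaussian approximation of the gradients, on SGD parameters. Its loss-based attacks are surrogates that use one transition. Learned combiners appear in work on unlearning [8], loss trajectories [9] and continually updated networks [3]. In particular, Fu et al. [3] find experimentally that a sequence model beats Delta. To our knowledge, matching upper and lower bounds over all score combinations were not known.

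**Signal Detection.** Our attacks are multiscale scans, as in [10], and one of our lower bounds uses the second-moment method, as in [11]. Enikeeva et al. [12] study the detection of a bump in stationary Gaussian noise. In our problem, one arbitrary spectrum shapes both the signal and the noise, and the estimates must be uniform over that spectrum.

**Analysis of SGD.** We compare SGD with its population-covariance recursion, following Bach and Moulines [13]. The idea of absorbing one example's effect into the noise of many steps comes from privacy amplification by iteration [14]. Here the noise is the label noise of the other examples, and only the observed predictions have to match.

## 3 MI with Model Updates

### 3.1 Background

An example has features $x'=\Sigma^{1/2}z\in\mathbb R^d$ and label $y'=\langle\theta^*,x'\rangle+\xi'$, with independent noise $\xi'\sim N(0,1)$. The matrix $\Sigma$ is positive definite. The vector $z$ has mean zero, identity covariance and sub-Gaussian norm bounded by a constant. We speak of *sign features* when $\Sigma$ is diagonal, $z$ is uniform on $\{\pm1\}^d$, and the target's features lie in the support.

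A model is $f_t(x)=\langle\theta_t,x\rangle$. The initial model is the least-squares fit to a set $D_0$ of $n_0$ examples. Update $t\in[k]$ receives a set $D_t$ of $n$ fresh examples and takes the step
$$\theta_t=\theta_{t-1}+\frac{\eta}{|D|}\sum_{(x',y')\in D}x'\big(y'-\langle\theta_{t-1},x'\rangle\big),\qquad 0<\eta\|\Sigma\|\le1 .$$
**SGD-New** uses $D=D_t$, and **SGD-Full** uses $D=D_0\cup\dots\cup D_t$. The gradient analysis in [1] also uses one step per update.

### 3.2 Threat Model

Fix a target $(x,y)$ with $x\ne0$, and write $\ell_t=(y-f_t(x))^2$. A *score attack* is any randomized function of the target and the predictions $f_0(x),\dots,f_k(x)$. It may know the data distribution and train any number of shadow models.

This class contains every fixed or learned combination of losses and LiRA scores. It excludes queries to the released models at other points, which the Batch and Rank strategies of [1] use to set thresholds. Some such restriction is needed, since $d$ queries reveal a linear model completely.

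### 3.3 Formalization of MI under Model Updates

Under $\mathrm{OUT}$, all data is drawn as above. Under $\mathrm{IN}_a$, the target replaces the last example of $D_a$. A fair coin decides membership. We consider three goals.

- **Known-time accuracy.** The attacker is given $a$ and must guess the coin.
- **Generic accuracy.** The index $a$ is uniform and hidden, and the attacker must guess the coin.
- **Specific accuracy.** The attacker must also name the hidden index when the target is a member.

An attack's *advantage* is its true positive rate (TPR) minus its false positive rate (FPR).

**Asymptotic regime.** We first let $n_0\to\infty$ and then $n\to\infty$. The target's residual $\xi=y-\langle\theta^*,x\rangle$ is a nonzero constant. The quantities $d,k,\eta,\Sigma,x$ may depend on $n$, subject to
$$k+\eta\operatorname{tr}\Sigma+\eta\|x\|^2\le n^{1-\gamma}\tag{1}$$
for a constant $\gamma>0$. In particular, the target moves its own prediction by a vanishing fraction of its residual. The dimension is unrestricted. All results assume this regime. Implied constants may depend on $\gamma$, $\xi$ and the sub-Gaussian bound.

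## 4 Attack Algorithms

### 4.1 Single Update Attacks

The combiners of [1] are ScoreDiff, $\ell_1-\ell_0$, and ScoreRatio, $(\ell_1+c)/(\ell_0+c)$, where $c$ is a damping constant. Delta applies one of them to each adjacent pair and returns the first index whose test fires.

To extend these combiners we use square roots of losses. Set $U_t=0$ for $t\le0$. For $t\geq 1$, set
$$U_t=\sqrt{\ell_0}-\sqrt{\ell_t}\quad\text{(SGD-New)},\qquad U_t=\frac{n_0}{n}\Big(\sqrt{\ell_{t-1}}-\sqrt{\ell_t}\Big)\quad\text{(SGD-Full)}.$$

### 4.2 Analytical Justification

Let $\sigma_i$ be the eigenvalues of $\Sigma$, and let $x_i$ be the target's coordinates in an orthonormal eigenbasis. Put $c_i=\eta\sigma_i$, $\rho_i=1-c_i$ and $p_i=x_i^2/\sigma_i$. For a window length $w>0$, define
$$A(w)=\sum_ip_i\min(1,wc_i),\qquad B(w)=\sum_ip_i\min(1,wc_i)^2,\qquad L(w)=\frac{A(w)^2}{wB(w)} .$$

To see the role of these quantities, sum the $w$ scores after the target arrives and subtract the $w$ scores before. Direction $i$ forgets at rate $c_i$. The target therefore contributes about $|\xi|A(w)/n$, while the other examples contribute variance at most about $wB(w)/n$. This window should succeed when $n\ll L(w)$.

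We call $L_j=L(2^j)$, for $0\le j\le J=\lfloor\log_2k\rfloor$, the *leakage profile*. Writing $T=A(1)=\eta\|x\|^2$ and $Q=B(1)=\eta^2x^\top\Sigma x$, we have
$$L_0=T^2/Q=\|x\|^4/(x^\top\Sigma x).$$
For sign features, $p_i=1$ and $L_0$ is the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$.

The functions $A$ and $B$ are nondecreasing, while $A(w)/w$ and $B(w)/w^2$ are nonincreasing. Hence
$$(w/w')^3\le L(w')/L(w)\le w'/w\qquad(w\le w').\tag{2}$$

Our three thresholds are
$$N_{\rm known}=\sum_{j:\,2^j\le k-a+1}L_j,\qquad N_{\rm gen}=\max_{0\le j\le J}\frac{L_j+\dots+L_J}{J-j+1},\qquad N_{\rm spec}=\min_{0\le j\le J}\frac{L_0+\dots+L_j}{j+1}.$$
The denominators are search costs. A detector that uses only scales $j$ and above must try about $2^{J-j}$ positions, and it may choose its best $j$. An attack that names the update must rule out about $2^j$ neighbors using scales $j$ and below, and it must do so for every $j$.

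### 4.3 Multiple Update Attacks

For an interval $I$ of scales, let $R(I)=\sum_{j\in I}L_j$. For $g\in[k]$, we call $\mathrm{Test}(g,I)$ *feasible* if $g+2^{\max I}-1\le k$. It *fires* if
$$\sum_{j\in I}\frac{A(2^j)}{2^jB(2^j)}\Bigg(\sum_{t=g}^{g+2^j-1}U_t-\sum_{t=g-2^j}^{g-1}U_t\Bigg)\ \ge\ \sqrt{\ell_{g-1}}\,\frac{R(I)}{6n}.$$
On SGD-New, $\mathrm{Test}(g,\{0\})$ is exactly an undamped ScoreRatio test on $f_{g-1},f_g$.

**Sum attack.** Given $a$, run $\mathrm{Test}(a,I)$ with $I=\{j:2^j\le k-a+1\}$.

**Scan attack.** Assume $N_{\rm gen}\geq n$, and let $j$ attain the maximum in $N_{\rm gen}$. Put $l=\lfloor\frac14\log_2(N_{\rm gen}/n)\rfloor$ and $I=\{(j-l)_+,\dots,(J-l)_+\}$. Run the feasible tests $\mathrm{Test}(g,I)$ on the grid that starts at $g=1$ and has spacing $\lceil2^{\min I-1}\rceil$. Answer IN if any fires.

**Confirm attack.** Return the first $g$ at which $\mathrm{Test}(g,\{0,\dots,j\})$ fires for every feasible $j$. Answer OUT if there is none.

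| Attack | Goal | Threshold |
|---|---|---|
| Sum | known-time accuracy | $N_{\rm known}$ |
| Scan | generic accuracy | $N_{\rm gen}$ |
| Confirm | specific accuracy | $N_{\rm spec}$ |

*Table 1: The attacks and their thresholds on the update size.*

## 5 Evaluation

Our evaluation is analytical and addresses four questions. Full proofs are in the appendices.

### 5.1 Limits of Score Combination

**Q1: How large must an update set be to defeat every combination of scores?**

**Theorem 1.** *In the regime of Section 3, the following hold for both SGD-New and SGD-Full.*

1. *Each attack in Table 1 has accuracy $1-o(1)$ for its goal if $n=o(N)$, where $N$ is its threshold.*
2. *If $N_{\rm known}=o(n)$, every score attack has known-time accuracy at most $\frac12+o(1)$.*
3. *If $N_{\rm gen}=o(n)$, every score attack has generic accuracy at most $\frac12+o(1)$.*
4. *Suppose also that $k\ge2$ and $k(k+\eta\|x\|^2)\le n^{1-\gamma}$. If $N_{\rm spec}=o(n)$, every score attack names a member's update with probability at most $\frac12+o(1)$.*

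*Proof sketch.* Windows at different scales are nearly uncorrelated, so their squared signal-to-noise ratios add. For the lower bounds, we imitate the target's effect on all observed predictions by slightly shifting the other labels. Detecting the target is then no easier than detecting a shift in Gaussian noise. A Fourier calculation bounds the lengths and inner products of the required shifts.

**Q1 answer:** The leakage profile determines each threshold up to constant factors, under the additional condition of part 4 for specific accuracy.

### 5.2 Advantage from Multiple Updates

**Q2: How much is each additional model worth?**

Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 2.** *On SGD-New, let a score attack know $a$ and see the predictions of $f_0,\dots,f_{a-1}$ and of $j$ later models fixed in advance. If $\xi^2jL_0/n\to\mu^2<\infty$, with $\mu\geq0$, then*
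$$\mathrm{TPR}\le\Phi\big(\Phi^{-1}(\mathrm{FPR})+\mu\big)+o(1).$$
*For $k=j=1$, ScoreRatio with threshold $1-T/n$ and any fixed damping constant $c\ge0$ attains this bound.*

The proof also explains the damping constant. For $\mu>0$, ScoreRatio is asymptotically the likelihood-ratio test with log-threshold $cL_0/(2n)$, whatever the target's residual.

**Q2 answer:** On SGD-New, $j$ later models reveal at most as much as a single update that is $j$ times smaller.

### 5.3 Impact of Attack Strategy

**Q3: How far from optimal are the pairwise attacks?**

**Corollary 3.** *On SGD-New, Delta with undamped ScoreRatio has specific accuracy $1-o(1)$ when $n=o(L_0/\log2k)$. For every spectrum, $N_{\rm spec}\le L_0$ and $N_{\rm gen}\le kL_0$.*

*For sign features, $N_{\rm gen}\lesssim L_0/\log2k$ if $\Sigma=I$. The same holds if the eigenvalues are $1,2^{-\alpha},\dots,M^{-\alpha}$ with a common multiplicity and $\alpha>1$, with a constant depending only on $\alpha$.*

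On these spectra no score attack improves Delta's range by more than a constant factor. The next theorem makes Example 1 precise and gives the opposite extreme.

**Theorem 4.** *Fix $k$ and $b>0$, and put $\mu=b|\xi|$. Run SGD-New with $\eta=1$ on sign features with*
$$\Sigma=\operatorname{diag}(1,bn^{-3/2},\dots,bn^{-3/2}),\qquad d=n^2+1 .$$
*Then $L_0/n\to b^2$, and the following hold in the limit.*

1. *Averaging any $j$ of $U_a,\dots,U_k$ attains the bound of Theorem 2.*
2. *Without knowing $a$, thresholding $U_1+\dots+U_k$ gives advantage at least $1-1/\zeta-2\Phi(-\zeta/2)$, where $\zeta=(\mu\sqrt k)^{1/2}$.*
3. *Every score attack on two fixed models, including Back-Front, has advantage at most $\mu$.*
4. *Delta has advantage at most $2\mu\sqrt{2\log2k}$, whatever tests it applies to adjacent pairs of predictions.*

With $\mu=k^{-1/4}$ and large $k$, averaging is nearly perfect while Delta and Back-Front are near chance.

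This spectrum also separates *whether* from *when*. If $k=\lfloor n^{1/4}\rfloor$ and $b=k^{-1/4}$, then $L_j\asymp2^jn/\sqrt k$. Theorem 1 gives generic accuracy $1-o(1)$, although no score attack can reliably name the update.

**Q3 answer:** On SGD-New, Delta's loss in update size for generic accuracy ranges from a constant to $k$, up to logarithmic factors. For specific accuracy it is $O(\log2k)$ whenever part 4 of Theorem 1 applies.

### 5.4 Impact of Training Strategy

**Q4: Does training on all the data protect the update set?**

Theorem 1 gives both strategies the same thresholds. A two-model attack can miss this.

**Proposition 5.** *Fix $2\le a\le k$ and $b>0$, and put $\mu=b|\xi|$. Run SGD-Full on sign features with $\Sigma=I$, $d=\lceil b^2n\rceil$ and $\eta=1/n$. In the limit, every score attack on two fixed models has advantage at most $\mu/\sqrt a$, even if it knows $a$. The three-model statistic $U_a-U_{a-1}$ has advantage $2\Phi(\mu/2)-1$.*

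More generally, on SGD-Full the sums in $\mathrm{Test}(a,\{j\})$ telescope, so this test uses at most three losses. With the best $j$, Lemma A.2 shows that it succeeds whenever $n=o(N_{\rm known}/\log2k)$.

**Q4 answer:** At equal step sizes, SGD-Full does not change the thresholds. With known arrival time, two models can be useless, while three are always within a logarithmic factor of optimal.

## 6 Conclusions

For least squares in our regime, one leakage profile gives the limits of score combination for all three goals. It also tells an auditor when the pairwise attacks of [1] suffice and when the whole sequence is needed.

Theorem 1 does not determine sharp constants. We have not removed the extra condition in its fourth part. Our proofs also do not cover several epochs per update, distribution shift or nonlinear models.

## A Proof of Theorem 1

Lemmas A.1 and A.2 analyze the attacks. Lemmas A.3 to A.5 give the lower bounds.

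### A.1 Preliminaries

Write $P=I-\eta\Sigma$, $|v|_\Sigma^2=v^\top\Sigma v$ and $\delta=n^{-\gamma/2}$. For $\lambda\in\mathbb R^k$, define
$$v_u=\sum_{t\ge u}\lambda_tP^{t-u}x,\qquad V(\lambda)=\eta^2\sum_{u=1}^k|v_u|_\Sigma^2=\sum_ip_ic_i^2\sum_{u=1}^k\Big(\sum_{t\ge u}\lambda_t\rho_i^{t-u}\Big)^2 .$$
Let $\bar K$ be the positive definite matrix of the quadratic form $V$. The target's signal is
$$m^a_t=\eta\,x^\top P^{t-a}x=\sum_ip_ic_i\rho_i^{t-a}\quad(t\ge a),\qquad m^a_t=0\quad(t<a).$$
We often use $\sum_{j\ge0}c_i^2\rho_i^{2j}\le c_i$.

We need two published inequalities.

- Hilbert-space martingale differences satisfy $\|\sum Y_j\|_p^2\le C_p\sum\|Y_j\|_p^2$ for $p\ge2$. This is Burkholder's inequality [15] followed by Minkowski's.
- Take $m$ independent, centered, isotropic vectors in $\mathbb R^N$ with bounded sub-Gaussian norm, and suppose $\sqrt N+t\le\sqrt m$. With probability at least $1-2e^{-t^2}$, their empirical second moment is within $C(\sqrt N+t)/\sqrt m$ of the identity in operator norm [16, Theorem 4.6.1].

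Sub-Gaussianity also gives, for fixed $v,v'$ and fixed $p$,
$$\|\langle v,x'\rangle\xi'\|_p\lesssim|v|_\Sigma,\qquad\|v^\top(\Sigma-x'x'^\top)v'\|_p\lesssim|v|_\Sigma|v'|_\Sigma.\tag{3}$$

**The limit $n_0\to\infty$.** For SGD-New, put $e_t=\theta_t-\theta^*$. In the limit, $e_0=0$ and
$$e_t=Pe_{t-1}+\frac\eta n\sum_{D_t}\big[x'\xi'+(\Sigma-x'x'^\top)e_{t-1}\big].\tag{4}$$

For SGD-Full, the gradient on $D_0$ vanishes at $\theta_0$, the empirical covariance of $D_0$ tends to $\Sigma$, and $\theta_0\to\theta^*$. So in the limit $b_t=(n_0/n)(\theta_t-\theta_0)$ satisfies
$$b_t=Pb_{t-1}+\frac\eta n\sum_{u\le t}\sum_{D_u}x'\xi' .$$
The increments $e_t=b_t-b_{t-1}$ satisfy (4) without the term $(\Sigma-x'x'^\top)e_{t-1}$.

In both cases put $s_t=\langle x,e_t\rangle$. The attacker's view is equivalent to $s=(s_1,\dots,s_k)$ together with $\sqrt{n_0}\langle x,\theta_0-\theta^*\rangle$. Given all features, this view is Gaussian, and its mean and covariance converge almost surely. In the limit the last variable is independent of $s$ and of membership.

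Lemma A.3 shows that the limiting covariance is nonsingular on the event $\mathcal E$ below, so on $\mathcal E$ the convergence is in total variation. We may therefore work with the limiting $s$.

We write the proofs for SGD-New. For SGD-Full, replace $x'x'^\top$ by $\Sigma$ wherever it multiplies the previous state. This only deletes error terms.

**A good event.** Let $H_u=\frac1n\sum_{D_u}x'x'^\top$ for the OUT data, and let $H_u'$ omit the last example from this sum. Put
$$\Pi_{t,u}=(I-\eta H_t)\cdots(I-\eta H_{u+1}),\qquad\mathcal K=\operatorname{span}\{P^jx:0\le j\le k\}.$$
The span of $\mathcal K$ and the vectors $\Pi_{t,u}^\top x$, $t\ge u$, has dimension at most $2k+1$ and is independent of $D_u$. Let $\mathcal E$ be the event that, for every $u$ and every $v$ in this span, both $v^\top H_uv$ and $v^\top H_u'v$ lie in $(1\pm C\delta)|v|_\Sigma^2$. The covariance bound with $t=\delta\sqrt n$ and a union bound give $\Pr[\mathcal E]\to1$.

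### A.2 The Attacks Achieve High Accuracy

**Lemma A.1.** *Let $m=m^a$ under $\mathrm{IN}_a$ and $m=0$ under OUT. For deterministic $\lambda$ and fixed $p\ge2$,*
$$\lambda\cdot s=\frac\xi n\,\lambda\cdot m+Z+Z',\qquad\|Z'\|_p\lesssim\delta\Big(\sqrt{V(\lambda)/n}+|\lambda\cdot m|/n\Big).$$
*Given features in $\mathcal E$, the variable $Z$ is centered Gaussian with variance $(1+O(\delta))V(\lambda)/n$. Moreover, $\|s_t\|_p\lesssim\sqrt{T/n}\le\delta$.*

*Proof.* The brackets in (4), apart from the target's, are martingale differences. Let $\epsilon=\max_t\||e_t|_\Sigma\|_p$, which is finite. Apply (3) in each eigendirection and then the martingale inequality. The contribution of these brackets to $\epsilon^2$ is
$$\lesssim\frac{(1+\epsilon)^2}{n}\sum_{i}\sum_{j\geq0}c_i^2\rho_i^{2j}\le\delta^2(1+\epsilon)^2 .$$
Under OUT this gives $\epsilon\lesssim\delta$.

Unrolling (4), $\lambda\cdot s$ is the sum of the brackets of each $D_u$ paired with $\eta v_u/n$. Let $Z$ collect the terms $x'\xi'$ of the non-target examples. Its conditional variance is as stated because $v_u\in\mathcal K$. The martingale inequality gives $\|Z\|_p\lesssim\sqrt{V(\lambda)/n}$. It bounds the other non-target terms by $O(\epsilon\sqrt{V(\lambda)/n})$. A coordinate vector $\lambda$ has $V(\lambda)\le T$, so the lemma follows under OUT.

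Under $\mathrm{IN}_a$, the target's bracket is $x(\xi-s_{a-1})+\Sigma e_{a-1}$, where $e_{a-1}$ has its OUT law. It adds $O((\sqrt Q+\delta)/n)=O(\delta)$ to $\epsilon$, since $Q\le T$. It contributes
$$(\xi-s_{a-1})\,\lambda\cdot m^a/n+\eta\, v_a^\top\Sigma e_{a-1}/n$$
to $\lambda\cdot s$. The last term is at most $\sqrt{V(\lambda)}\,|e_{a-1}|_\Sigma/n$ in absolute value. The stated bounds follow, using $m^a_t\leq T$. ∎

**Lemma A.2.** *Say that a feasible $\mathrm{Test}(g,I)$ errs if either*

- *it fires although the target is OUT or $a\ge g+2^{\max I}$, or*
- *it does not fire although the target is IN and $0\le a-g\le2^{\min I-1}$.*

*Outside one event of probability $o(1)$, each test with $R=R(I)\ge n$ errs with probability at most $2e^{-\kappa R/n}+O(n^{-3})$, for a constant $\kappa>0$.*

*Proof.* We exclude the event that $\mathcal E$ fails or some $|s_t|$ exceeds $|\xi|/2$. It has probability $o(1)$ by Lemma A.1 with large $p$. Outside it, $U_t=\operatorname{sign}(\xi)s_t$, and the test's threshold lies between $|\xi|R/(12n)$ and $|\xi|R/(4n)$. Let $\lambda$ be the test's weights.

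In the first case $\lambda\cdot m=0$. In the second, the negative windows contain no signal, and the positive window of length $w$ contains
$$\sum_ip_i(1-\rho_i^{g+w-a})\ge\sum_ip_i(1-e^{-c_iw/2})\ge A(w)/3 .$$
Thus $\lambda\cdot m\ge R/3$.

Next we bound the variance. Uniformly for $\rho\in[0,1)$ and $|\omega|\le\pi$,
$$|1-\rho e^{i\omega}|^2=(1-\rho)^2+4\rho\sin^2(\omega/2)\asymp(1-\rho+|\omega|)^2.\tag{5}$$
Keep the test's weights at times $t\le0$, and extend the sum over $u$ in $V$ to all integers. This only adds nonnegative terms. Parseval's identity then gives
$$V(\lambda)\lesssim\int_{-\pi}^\pi|\hat\lambda(\omega)|^2B(1/|\omega|)\,d\omega .$$

A difference of adjacent windows of length $w$ has Fourier transform $O(\min(1,w|\omega|)^2/|\omega|)$. Also $B(1/|\omega|)\le B(w)\max(1,(w\omega)^{-2})$. Therefore
$$|\hat\lambda(\omega)|\sqrt{B(1/|\omega|)}\lesssim\sum_{j\in I}\sqrt{L_j}\,\chi_j(\omega),\qquad\chi_j(\omega)=2^{j/2}\min\Big(1,\frac1{2^j|\omega|}\Big).$$
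Direct integration gives $\int\chi_i\chi_j\lesssim(1+|i-j|)2^{-|i-j|/2}$. These bounds have bounded row sums, so $V(\lambda)\lesssim R$.

An error requires $|Z+Z'|\gtrsim(R+\lambda\cdot m)/n$. Apply the Gaussian tail bound to $Z$. Since $R\ge n$, Markov's inequality bounds the corresponding probability for $Z'$ by $O(\delta^p)$. Take $p\ge6/\gamma$. ∎

*Proof of Theorem 1, part 1.* Let $M=N/n\to\infty$. Each attack runs at most $n^2$ tests, so the $O(n^{-3})$ terms are negligible. The claim for Sum is immediate.

For Scan, (2) gives $L_i\le2^lL_{(i-l)_+}$, and the map $i\mapsto(i-l)_+$ is at most $(l+1)$-to-one. Since $(l+1)2^l\le4^l\le\sqrt M$,
$$R(I)\ge\sqrt M\,n\,(J-j+1).$$
The grid has at most $2^{J-j+2}M^{1/4}$ points, so with probability $1-o(1)$ no test errs. For a member, the last grid point $g\le a$ satisfies $a-g\le2^{\min I-1}$. Its test is feasible except with probability at most $(2^{\max I}-1)/k\le2^{-l}\to0$.

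For Confirm, treat OUT as $a=k+1$. For $g<a$, choose $j$ with $2^j\le a-g<2^{j+1}$. Then $\mathrm{Test}(g,\{0,\dots,j\})$ is feasible and fires only if it errs. At $g=a\le k$, every feasible test fires unless it errs. The failure probability is therefore at most
$$\sum_{j\geq0}2(2^j+1)e^{-\kappa M(j+1)}+o(1)=o(1).\qquad∎$$

### A.3 Imitating the Target

**Lemma A.3.** *Fix features in $\mathcal E$ and $a\in[k]$. The label noise of the first $n-1$ examples of each of $D_a,\dots,D_k$ contributes covariance at least $\frac{Q}{32n}I$ to $(s_a,\dots,s_k)$.*

*Proof.* Put $\tilde v_u=\sum_{t\ge u}\lambda_t\Pi_{t,u}^\top x$. This noise contributes variance $\frac{\eta^2}n\sum_{u\ge a}\tilde v_u^\top H'_u\tilde v_u$ to $\sum_{t\ge a}\lambda_ts_t$. We have
$$\lambda_ux=\tilde v_u-\tilde v_{u+1}+\eta H_{u+1}\tilde v_{u+1},\qquad\tilde v_{k+1}=0 .$$
Multiply by $x^\top\Sigma$. Since $\eta\Sigma x\in\mathcal K$, Cauchy–Schwarz and $\mathcal E$ bound the last term by $2|x|_\Sigma|\tilde v_{u+1}|_\Sigma$. Hence $|\lambda_u||x|_\Sigma\le|\tilde v_u|_\Sigma+3|\tilde v_{u+1}|_\Sigma$, and
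$$|x|_\Sigma^2\sum_{u\ge a}\lambda_u^2\le16\sum_{u\ge a}|\tilde v_u|_\Sigma^2\le32\sum_{u\ge a}\tilde v_u^\top H'_u\tilde v_u.\qquad∎$$

A *control* is a deterministic sequence $q=(q_1,\dots,q_k)$ in $\mathcal K$, with norm $\|q\|^2=\sum_u|q_u|_\Sigma^2$. Its *response* at time $t$ is $\eta\sum_{u\le t}x^\top P^{t-u}\Sigma q_u$.

The adjoint of the response map sends $\lambda$ to $(\eta v_u)_u$. So the shortest control with response $m$ on a set $S$ of times is linear in $m$. Its squared norm is
$$m_S^\top\bar K_{SS}^{-1}m_S=\sup_{\operatorname{supp}\lambda\subseteq S}\frac{(\lambda\cdot m)^2}{V(\lambda)}.\tag{6}$$

Let $\mathrm{OUT}(q)$ be the OUT experiment with $\xi\langle x',q_u\rangle/n$ added to every label in every $D_u$. Given features in $\mathcal E$, this shifts a standard Gaussian vector. The shifts for $q$ and $q'$ have inner product
$$\frac{\xi^2}n\big(\langle q,q'\rangle+O(\delta\|q\|\|q'\|)\big).\tag{7}$$

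**Lemma A.4.** *Let $S\subseteq[k]$ contain $a-1$ if $a>1$. Suppose that $q$ has response $m^a$ on $S$ and $(k+T)\|q\|^2=o(n^2)$. Then the laws of $s_S$ under $\mathrm{IN}_a$ and $\mathrm{OUT}(q)$ are within $o(1)$ in total variation. This is uniform in $a$ when the hypothesis is.*

*Proof.* We begin with a fluctuation estimate. For a fixed vector $b$, let $\Delta_0=0$ and
$$\Delta_t=(I-\eta H_t)\Delta_{t-1}+\eta b\,\mathbf 1\{t=a\}-\eta H_tq_t .$$
Define $\bar\Delta_t$ in the same way with $\Sigma$ in place of $H_t$. We claim that
$$\sum_t\mathbb E\langle x,\Delta_t-\bar\Delta_t\rangle^2\lesssim\frac{kQ}n\big(\|q\|^2+\eta\|b\|^2\big).\tag{8}$$

Indeed,
$$\Delta_t-\bar\Delta_t=-\sum_{u\le t}\eta P^{t-u}(H_u-\Sigma)(\Delta_{u-1}+q_u)$$
is a sum of martingale differences. Put $Y=\sum_u\mathbb E|\Delta_{u-1}+q_u|_\Sigma^2<\infty$. By (3), the left side of (8) is $O(kQY/n)$. Applying (3) in each eigendirection gives $\sum_t\mathbb E|\Delta_t-\bar\Delta_t|_\Sigma^2\lesssim\delta^2Y$.

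Each filter $(c_i\rho_i^j)_{j\ge0}$ has sum one, so Young's inequality gives $\sum_t|\bar\Delta_t|_\Sigma^2\lesssim\|q\|^2+\eta\|b\|^2$. Thus $Y\lesssim\|q\|^2+\eta\|b\|^2+\delta^2Y$, which proves (8).

Now let $s$ and $e$ denote the OUT run. Let $(x',\xi')$ belong to the example that the target replaces. The $\mathrm{IN}_a$ run is exactly
$$s+(\xi-s_{a-1})\nu-(\xi'-\langle x',e_{a-1}\rangle)\nu',$$
where $\nu_t=\frac\eta nx^\top\Pi_{t,a}x$ and $\nu'_t=\frac\eta nx^\top\Pi_{t,a}x'$ for $t\ge a$, and both vanish earlier.

Condition on features in $\mathcal E$. Write $\|\cdot\|_*$ for the Mahalanobis norm of the conditional covariance of $s_S$. Shifting a Gaussian changes it in total variation by at most the Mahalanobis norm of the shift. We make three such changes.

*Removing the replaced example.* Condition on $x'$ and apply (8) with $b=x'$ and zero control, which involves only batches after $a$. Since $\mathbb E(\eta x^\top P^jx')^2\le Q$, we obtain $\mathbb E\|\nu'\|^2\lesssim kQ/n^2$. The coefficient of $\nu'$ is $O_P(1)$, and it is fixed by also conditioning on $\xi'$ and the earlier labels. By Lemma A.3, deleting this term costs $O_P(\sqrt{k/n})$.

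*Matching the signal.* The label shift in $\mathrm{OUT}(q)$ changes $s$ by a vector $\xi\nu^q$. With $b=x$, we have $\nu_t-\nu^q_t=\langle x,\Delta_t\rangle/n$. The response condition says that $\langle x,\bar\Delta_t\rangle=0$ on $S$. So (8) and Lemma A.3, applied from time 1, give
$$\|\nu-\nu^q\|_*^2=O_P\big(k(\|q\|^2+T)/n^2\big)=o_P(1).$$
We may therefore replace $s+\xi\nu$ by $s+\xi\nu^q$.

*Fixing the amplitude.* By (7), $\|\nu^q\|_*\lesssim\|q\|/\sqrt n$. Since $\nu_{a-1}=0$, conditioning on $s_{a-1}$ leaves the Mahalanobis norm of $\nu$ unchanged. Replacing $\xi-s_{a-1}$ by $\xi$ therefore costs at most
$$|s_{a-1}|\,\|\nu\|_*=O_P\big(\sqrt{T/n}\,(1+\|q\|/\sqrt n)\big)=o_P(1).$$

Conditional total variation distances are at most one, so their expectations also vanish. No constant depended on $a$. ∎

### A.4 The Lower Bounds

**Lemma A.5.** *There are $\phi_1,\dots,\phi_k\in L^2[0,\pi]$ and one random map that, for every $a$ and real $\beta$, sends white noise with drift $\beta\phi_a$ to $N(\beta m^a,\bar K)$. With $h=\max(1,|a-a'|)$,*
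$$|\langle\phi_a,\phi_{a'}\rangle|\lesssim\sum_{j=0}^JL_j\min(1,2^j/h),\qquad\|\phi_a-\phi_{a'}\|^2\lesssim\sum_{j=0}^JL_j\min(1,h/2^j)^2 .$$

*Proof.* Let $r=1-1/(2k)$, so that $r^k\ge1/2$. Define
$$F(\omega)=\sum_i\frac{p_ic_i}{1-r\rho_ie^{i\omega}},\qquad\Psi(\omega)=\sum_i\frac{p_ic_i^2}{|1-r\rho_ie^{i\omega}|^2},\qquad\phi_a=\sqrt{\frac8{\pi\Psi}}\,\operatorname{Im}\big[(re^{i\omega})^aF\big].$$
Given white noise $W$ with drift $\beta\phi_a$, form
$$Y_t=r^{-t}\int_0^\pi\sqrt{\Psi/(2\pi)}\,\sin(t\omega)\,dW(\omega),\qquad t\in[k].$$
Since $\operatorname{Im}[(re^{i\omega})^aF]=\sum_{t\ge1}r^tm^a_t\sin(t\omega)$, the mean of $Y$ is $\beta m^a$.

For $0\le\rho<1$, the Poisson kernel gives
$$\frac2\pi\int_0^\pi\frac{\sin(t\omega)\sin(t'\omega)}{|1-\rho e^{i\omega}|^2}d\omega=\frac{\rho^{|t-t'|}-\rho^{t+t'}}{1-\rho^2}=\sum_{u=1}^{\min(t,t')}\rho^{t+t'-2u}.$$
Using this at $\rho=r\rho_i$, we get
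$$\operatorname{Var}(\lambda\cdot Y)=\eta^2\sum_u\tfrac14r^{-2u}|v_u|_\Sigma^2\le V(\lambda).$$
Adding independent Gaussian noise makes the covariance exactly $\bar K$.

For the estimates, put $\bar\omega=|\omega|+1/k$. By (5), $|1-r\rho_ie^{i\omega}|\asymp c_i+\bar\omega$. Hence
$$\Psi\asymp B(1/\bar\omega),\qquad\bar\omega|\Psi'|\lesssim\Psi,\qquad|F|+\bar\omega|F'|\lesssim A(1/\bar\omega).$$
Both $G=|F|^2/\Psi$ and $G=F^2/\Psi$ thus satisfy $|G|+\bar\omega|G'|\lesssim L(1/\bar\omega)/\bar\omega$.

Divide $[-\pi,\pi]$ into bands on which $1/\bar\omega\in[2^j,2^{j+1})$, putting values below one into band 0. By (2), on band $j$ we have $\int|G|\lesssim L_j$ and $\int|G'|\lesssim2^jL_j$.

Consider the Fourier coefficient of $G$ at an integer frequency $1\le h'\le2k$. On $|\omega|\le1/h'$, which meets only bands with $2^j\gtrsim h'$, bound the integral by $\int|G|$. On the remaining bands, where $2^j\lesssim h'$, integrate by parts. The boundary terms at $\pm\pi$ cancel, and those at $\pm1/h'$ are $O(L_j)$ for a scale with $2^j\asymp h'$. The coefficient is therefore $O(\sum_jL_j\min(1,2^j/h'))$. At frequency zero it is $O(\sum_jL_j)$.

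Now
$$\langle\phi_a,\phi_{a'}\rangle=\frac{2r^{a+a'}}\pi\operatorname{Re}\int_{-\pi}^\pi\frac{e^{i(a-a')\omega}|F|^2-e^{i(a+a')\omega}F^2}{\Psi}\,d\omega ,$$
and $a+a'\ge h$. This proves the first estimate. For the second, use $|1-(re^{i\omega})^h|\lesssim\min(1,h\bar\omega)$ and integrate band by band. ∎

Let $q^a$ be the shortest control with response $m^a$ on $[k]$. By (6),
$$\Gamma_{aa'}:=\langle q^a,q^{a'}\rangle=(m^a)^\top\bar K^{-1}m^{a'}.$$
Data processing for KL divergence and Lemma A.5 give
$$\|q^a\|^2\le\|\phi_a\|^2\lesssim\sum_{j=0}^JL_j,\qquad\|q^a-q^{a'}\|\le\|\phi_a-\phi_{a'}\|.\tag{9}$$

*Proof of Theorem 1, part 2.* Apply (9) with horizon $k-a+1$ and arrival time 1, and delay the resulting control by $a-1$ steps. This gives a control with response $m^a$ and $\|q\|^2\lesssim N_{\rm known}=o(n)$. By (7), $\mathrm{OUT}(q)$ is within $o(1)$ of OUT in total variation. Lemma A.4 finishes the proof. ∎

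*Proof of part 3.* By (9), $\|q^a\|^2\lesssim(J+1)N_{\rm gen}=o(n\log n)$. Lemma A.4 therefore lets us replace each $\mathrm{IN}_a$ by $\mathrm{OUT}(q^a)$.

A mixture of shifts $z_a$ of a standard Gaussian has $1+\chi^2=\mathbb Ee^{\langle z_a,z_{a'}\rangle}$ relative to the unshifted law, where $a,a'$ are independent. Given features in $\mathcal E$, the mixture of label distributions thus satisfies
$$1+\chi^2=(1+o(1))\,\mathbb Ee^{\xi^2\Gamma_{aa'}/n}\le(1+o(1))\,\mathbb Ee^{\xi^2\langle\phi_a,\phi_{a'}\rangle/n}.$$
The equality uses (7). The inequality is data processing for $\chi^2$ under the map of Lemma A.5.

Suppose $2^l\le h<2^{l+1}$. The definition of $N_{\rm gen}$ gives $\sum_{j\ge l}L_j\le(J-l+1)N_{\rm gen}$ and $L_j\le(J-j+1)N_{\rm gen}$. Hence
$$|\langle\phi_a,\phi_{a'}\rangle|\lesssim N_{\rm gen}\Big(J-l+1+\sum_{j<l}2^{j-l}(J-j+1)\Big)\lesssim N_{\rm gen}\log(4k/h).$$
So $1+\chi^2\le(1+o(1))\,\mathbb E(4k/h)^{\epsilon}$ with $\epsilon\to0$.

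Each value of $h$ has probability at most $3/k$, so $\mathbb E(4k/h)^{1/2}\le12$. Jensen's inequality gives $\mathbb E(4k/h)^\epsilon\le12^{2\epsilon}\to1$. Thus $\chi^2\to0$, and every attack's advantage vanishes. ∎

*Proof of part 4.* We have $L_0\le(J+1)N_{\rm spec}$. By (2) and (9), $\|q^a\|^2\lesssim kL_0=o(kn\log n)$. The extra hypothesis makes Lemma A.4 applicable.

Let $j$ attain the minimum in $N_{\rm spec}$, and put $M=\max(2,2^j)\le k$. Divide $[k]$ into intervals of between $M$ and $2M$ indices, and tell the attacker which interval contains $a$. For $a,a'$ in one interval, (2), (9) and Lemma A.5 give
$$\|q^a-q^{a'}\|^2\lesssim\sum_{i\le j}L_i+\sum_{i>j}2^{i-j}4^{j-i}L_j\lesssim(j+1)N_{\rm spec}=o(n\log M).$$

Given features in $\mathcal E$, (7) shows that the label distributions have pairwise KL divergences $o(\log M)$. Their mutual information with $a$ is therefore $o(\log M)$.

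Suppose an attack succeeds with probability $p\ge\frac12+\epsilon$ on an interval of length $M'$, for a fixed $\epsilon>0$. Fano's and Pinsker's inequalities bound that information below by
$$\mathrm{kl}(p\,\|\,1/M')\ge\max\big(2\epsilon^2,\tfrac12\log M'-\log2\big)=\Omega_\epsilon(\log M),$$
a contradiction. ∎

## B Additional Theoretical Analysis

### B.1 Proof of Theorem 2

Let the later observation times be $a\le t_1<\dots<t_j$, and let $\lambda$ be supported on them. For each $i$, put $\psi_{il}=\sum_{t\ge t_l}\lambda_t\rho_i^{t-t_l}$. Summation by parts gives
$$\lambda\cdot m^a=\psi_{i1}m^a_{t_1}+\sum_{l\ge2}\psi_{il}\big(m^a_{t_l}-\rho_i^{t_l-t_{l-1}}m^a_{t_{l-1}}\big).$$
Since $0\le m^a_t\le T$, Cauchy–Schwarz gives $(\lambda\cdot m^a)^2\le jT^2\sum_l\psi_{il}^2$. Multiplying by $p_ic_i^2$ and summing over $i$,
$$Q(\lambda\cdot m^a)^2\le jT^2\eta^2\sum_{u\ge a}|v_u|_\Sigma^2 .$$

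Apply (6) with time started at $a$. It gives a control that vanishes before $a$, has response $m^a$ at every observed time, and satisfies $\|q\|^2\le jL_0$. By Lemma A.4 and (7), the attack does no better, up to $o(1)$, than a test for a Gaussian shift of length $\mu+o(1)$. The Neyman–Pearson lemma gives the bound conditionally on the features. The bound is concave and uniformly continuous in the FPR, so it survives averaging.

For $k=1$, put $X=\operatorname{sign}(\xi)s_1\sqrt{n/Q}$. By Lemma A.1, $X$ tends to $N(0,1)$ under OUT and to $N(\mu,1)$ under IN. ScoreRatio is below $1-T/n$ exactly when $2\xi s_1-s_1^2>(T/n)(\xi^2+c)$. Equivalently,
$$X\Big(1-\frac{s_1}{2\xi}\Big)>\frac{|\xi|\sqrt{L_0/n}}2\Big(1+\frac c{\xi^2}\Big).$$
Since $s_1\to0$ in probability, this is asymptotically a threshold test on $X$, which attains the bound. For $\mu>0$, it compares the log-likelihood ratio $\mu X-\mu^2/2$ with $c\mu^2/(2\xi^2)=\lim cL_0/(2n)$. ∎

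### B.2 Proof of Corollary 3

Let Delta run $\mathrm{Test}(g,\{0\})$ for $g=1,\dots,k$. By Lemma A.2 it fails with probability at most $2ke^{-\kappa L_0/n}+o(1)=o(1)$. The bound on $N_{\rm spec}$ is the case $j=0$ of its definition. The general bound on $N_{\rm gen}$ follows from (2).

If $L_j\lesssim2^{-\epsilon j}L_0$ for a constant $\epsilon>0$, then
$$N_{\rm gen}\lesssim\max_j\frac{2^{-\epsilon j}L_0}{J-j+1}\lesssim\frac{L_0}{J+1},$$
because $J+1\le(j+1)(J-j+1)$. It remains to check this decay. For $\Sigma=I$, we have $L(w)=d/w$.

For the power law with multiplicity $D$, we have $L_0\asymp D$ and $\eta\le1$. If $w\eta\le1$, then $L(w)=L_0/w$. Otherwise let $i_0=\min(M,\lfloor(w\eta)^{1/\alpha}\rfloor)$. Then $B(w)\ge Di_0$, and summing the tail gives $A(w)\lesssim Di_0$. Hence $L(w)\lesssim L_0w^{1/\alpha-1}$. ∎

### B.3 Proof of Theorem 4

Here $T=\eta\operatorname{tr}\Sigma=1+b\sqrt n$ and $Q=1+b^2/n$. So (1) holds for large $n$, and $L_0/n\to b^2$.

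The first direction has $\rho_1=0$, and the others contribute $O(\|\lambda\|^2/n)$ to $V(\lambda)$. Hence $\bar K\to I$. Also $m^a_t/\sqrt n\to b\,\mathbf 1\{t\ge a\}$.

Given the features, $s$ is Gaussian. Lemma A.1 with $p=2$ shows that the conditional mean and covariance of $\sqrt n\,s$ converge in probability. Thus $\operatorname{sign}(\xi)\sqrt n\,s$ converges in total variation to
$$X_t=N_t+\mu\,\mathbf 1\{\mathrm{IN},\ t\ge a\},$$
with independent standard Gaussians $N_t$.

Part 1 follows at once. For part 3, two coordinates are shifted by a vector of length at most $\sqrt2\mu$, giving advantage at most $\mu/\sqrt\pi$.

For part 2, the statistic $k^{-1/2}\sum_tX_t$ has unit variance and is shifted by $\zeta^2(k-a+1)/k$. This shift is at least $\zeta$ with probability at least $1-1/\zeta$. Use the threshold $\zeta/2$.

For part 4, fix $a$ and the attack's own randomness. Replace $\mu$ by a parameter $\beta\in[0,\mu]$. Let $C$ be the event that no test fires. Let $C_t\supseteq C$ be the event that no test fires other than those involving $X_t$. Since $C_t$ is independent of $N_t$,
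$$\frac d{d\beta}\Pr[C]=\sum_{t\ge a}\mathbb E[N_t\mathbf 1_C]=-\sum_{t\ge a}\mathbb E[N_t\mathbf 1_{C_t\setminus C}].$$
Each test involves at most two coordinates, so an outcome belongs to at most two of the events $C_t\setminus C$. The derivative is therefore at most $2\,\mathbb E\max_t|N_t|\le2\sqrt{2\log2k}$ in absolute value. Integrate over $\beta$. ∎

### B.4 Proof of Proposition 5

Here $T=\eta\operatorname{tr}\Sigma\to b^2$, $L_0=d$ and every $\rho_i\to1$. As in B.3, $\operatorname{sign}(\xi)\sqrt{n/Q}\,s$ converges in total variation to
$$X_t=\sum_{u\le t}\big(N_u+\mu\,\mathbf 1\{\mathrm{IN},\ u=a\}\big).$$
The increment $X_a-X_{a-1}$ is a unit Gaussian shifted by $\mu$. Thresholding it at $\mu/2$ gives the three-model claim.

Two predictions at times $t'<t$ are equivalent to the first prediction and their difference. As $n_0\to\infty$, the first is dominated by the error of $f_0$, which has order $n_0^{-1/2}$, whereas updates have order $1/n_0$. By the Gaussian convergence argument of A.1, it becomes independent of both the rescaled difference and membership.

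The difference is proportional to $X_{t'+1}+\dots+X_t$. In this sum, the $u$-th increment has weight $\min(t-t',(t-u+1)_+)$, which is nonincreasing in $u$. The standard deviation is thus at least $\sqrt a$ times the weight at $a$. The standardized shift, and hence the advantage, is at most $\mu/\sqrt a$. ∎
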